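\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\blambda{\boldsymbol{\lambda}}
\def\bC{\mathbf{C}}
\def\bD{\mathbf{D}}
\def\bI{\mathbf{I}}
\def\bJ{\mathbf{J}}
\def\bV{\mathbf{V}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cL{\mathcal{L}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cT{\mathcal{T}}
\def\mE{\mathbb{E}}
\def\reals{\mathbb{R}}
\def\ones{\mathbf{1}}
\def\norm#1{\|#1\|}
\def\ip#1{\langle#1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

\begin{document}
\allowdisplaybreaks
\title{A Short Corrected Analysis of an Asynchronous Distributed Method for Convex Constrained Optimization}
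\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the $\cO(1/K)$ bound stated by Abolfazli, Jalilzadeh, and Yazdandoost Hamedani for AD-APD, an asynchronous primal-dual method for consensus problems with private convex constraints. The bound is false as stated, and four examples isolate four separate defects. We prove two corrected versions, each by one common lemma and the completion of a square. The first keeps AD-APD and restricts its dual step-sizes. The second keeps the original step-sizes for Laplacian consensus matrices and uses a local momentum term. It recovers the original bound, apart from one coefficient that must be doubled. Both versions require bounded multipliers for nonlinear constraints, which a projection can enforce.
\end{abstract}

\section{Introduction}
Suppose that agents $\cN\triangleq\{1,\dots,N\}$, placed at the nodes of a connected undirected graph, cooperate to solve
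\begin{equation}\label{eq:problem}
\min_{x\in\reals^n}\ \sum_{i\in\cN}\big(f_i(x)+\rho_i(x)\big)\quad\text{s.t.}\quad g_i(x)\le 0,\ i\in\cN.
\end{equation}
All functions are convex, $f_i$ and $g_i:\reals^n\to\reals^{m_i}$ are smooth, and $\rho_i$ is accessed through its proximal map. The triple $(f_i,\rho_i,g_i)$ is private to agent $i$. Such problems arise in sensor localization and in scenario-based robust design, where the agents often share no clock.

For this setting, Abolfazli, Jalilzadeh, and Yazdandoost Hamedani \cite{AJH} proposed the asynchronous distributed accelerated primal-dual method (AD-APD). Their main result, \cite[Theorem V.1]{AJH}, is an explicit $\cO(N/(K+N-1))$ bound on an expected Lagrangian gap after $K$ wake-ups. We seek a short proof of it. The statement turns out to be false, so it cannot be proved at its printed strength, and we prove corrected statements instead.

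\subsection{Literature Review}
AD-APD descends from the method of Chambolle and Pock \cite{CP} and its extension APD to nonlinear couplings \cite{HA}. In those analyses, as in \cite{MT}, the momentum makes a primal-dual cross term telescope. We use the same device. Extrapolation weights other than the standard one are treated, in the deterministic case, in \cite{BUG}.

Randomized variants sample blocks on one side \cite{CERS}, or sample primal and dual blocks separately \cite{JHAS,LZ,XL}. The comparison with a virtual full update comes from this literature, and we take the averaging weights from \cite{AJH}. AD-APD differs in that one index selects both blocks. For linear programs, \cite{PT} handles matched blocks through two-hop information and observes that a purely local update can diverge. Adapting a method to the sparsity of the coupling, as our local momentum does, is an idea of \cite{FB,AFC}. We know of no analysis of AD-APD other than \cite{AJH}, and of no earlier correction.

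\section{Contributions}
We reduce the convergence analysis, for an arbitrary momentum term, to one inequality between a cross term and the drift of a potential. The reduction rests on the fact that the gap against a fixed test point is a sum over agents. It avoids the sequence $\mathcal H^k$ of Lagrangian values in \cite{AJH}, its conversion back into a gap, and all estimates on pairs of consecutive wake-ups. Two explicit potentials then give an $\cO(1/K)$ rate for AD-APD itself (Theorem~\ref{thm:global}) and the intended bound of \cite{AJH} for a variant with local momentum (Theorem~\ref{thm:local}). The proofs use no result of \cite{AJH}.

{\bf Organization of the paper.} Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:method} describes the two momentum terms. The theorems and their proofs occupy Section~\ref{sec:conv}. Section~\ref{sec:ex}, on which the proofs do not depend, disproves the original statement.

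\section{Preliminaries}\label{sec:pre}
The assumptions of this section are those of \cite{AJH}.
\begin{assumption}\label{as:data}
Each $\rho_i$ is proper, closed and convex, with bounded domain. On this domain $\nabla f_i$, the Jacobian $\bJ g_i$, and $g_i$ are Lipschitz with constants $L_i^f$, $L_i^g$, and $C_i>0$. Problem \eqref{eq:problem} has no duality gap and has a primal-dual solution with $\norm{\by^*}\le B$.
\end{assumption}

\subsection{Notations}
We write $\bx=[x_i]_{i\in\cN}$ for stacked local vectors, $\Pi_Y$ for the projection onto $Y$, and $\norm{u}_M^2=\ip{u,Mu}$. A dual vector $w=(w^y,w^\lambda)$ has blocks $w_i^y\in\reals^{m_i}$ and $w_i^\lambda\in\reals^n$. For positive step-sizes $\tau_i,\sigma_i,\gamma_i$ and the constants $\delta_i$ introduced below, set
\begin{align*}
\cT&\triangleq\diag([\tau_i^{-1}\bI_n]),&
\cB&\triangleq\diag([\sigma_i^{-1}\bI_{m_i}],[\gamma_i^{-1}\bI_n]),\\
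\bD&\triangleq\diag([(C_i+\delta_i)\bI_n]),&
\bC&\triangleq\diag([C_i\bI_{m_i}],[\delta_i\bI_n]).
\end{align*}

\subsection{Communication network}
Let $\cN_i$ be the set of neighbors of $i$, with $i\notin\cN_i$. The symbol $\sum_{i\sim j}$ denotes a sum over ordered pairs of neighbors.
\begin{assumption}\label{as:clock}
The agents wake one at a time, according to independent exponential clocks of equal rate. Thus the awake agents $i_0,i_1,\dots$ are independent and uniform on $\cN$.
\end{assumption}

\subsection{Problem Reformulation}
Consensus is expressed as $\bV\bx=0$, where $\bV\triangleq V\otimes\bI_n$.
\begin{assumption}\label{as:V}
The matrix $V\in\reals^{N\times N}$ has kernel $\reals\ones$, and $\sum_j|v_{ij}|\le\delta_i$ with $\delta_i>0$. It is symmetric, and $v_{ij}=0$ unless $j\in\cN_i\cup\{i\}$.
\end{assumption}
The last sentence is implicit in \cite[Algorithm 1]{AJH}. Write $\bz=(\by,\blambda)$, $\varphi(\bx)=\sum_i(f_i+\rho_i)(x_i)$, and $g(\bx)=[g_i(x_i)]$. The constraint map and its diagonal part are
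\[
G(\bx)\triangleq(g(\bx),\bV\bx),\qquad G^\circ(\bx)\triangleq(g(\bx),[v_{ii}x_i]),
\]
and the Lagrangian is $\cL(\bx,\bz)\triangleq\varphi(\bx)+\ip{G(\bx),\bz}$. For $F\in\{G,G^\circ\}$, points $\bx,\bx'\in\dom\varphi$, and $p=\bx-\bx'$, the Cauchy--Schwarz inequality gives
\begin{align}
&|\ip{F(\bx)-F(\bx'),w}|\le\textstyle\sum_iC_i\norm{p_i}\norm{w_i^y}\nonumber\\
&\qquad+\textstyle\sum_{i,j}|v_{ij}|\norm{p_j}\norm{w_i^\lambda}\le\norm{p}_\bD\norm{w}_\bC.\label{eq:CS}
\end{align}

\section{Proposed Method}\label{sec:method}
Fix closed convex sets $Y_i\subseteq\reals^{m_i}_+$ and put $Z\triangleq(\prod_iY_i)\times\reals^{nN}$. Start from $\bx^{-1}=\bx^0\in\dom\varphi$ and $\bz^0\in Z$. At iteration $k$, given a momentum $q$ determined by $i_0,\dots,i_{k-1}$, agent $i=i_k$ computes
\begin{align}
y_i^{k+1}&=\Pi_{Y_i}\big(y_i^k+\sigma_i(g_i(x_i^k)+q_i^y)\big),\nonumber\\
\lambda_i^{k+1}&=\lambda_i^k+\gamma_i\big((\bV\bx^k)_i+q_i^\lambda\big),\label{eq:alg}\\
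x_i^{k+1}&=\prox_{\tau_i\rho_i}\big(x_i^k-\tau_i[\nabla f_i(x_i^k)\nonumber\\
&\qquad\qquad+\bJ g_i(x_i^k)^\top y_i^{k+1}+(\bV\blambda^{k+1})_i]\big).\nonumber
\end{align}
The other agents keep their variables. We study two choices of $q$.

\emph{Global momentum.} Let
\begin{equation}\label{eq:global}
q=(2N-1)\big(G(\bx^k)-G(\bx^{k-1})\big).
\end{equation}
With $Y_i=\reals^{m_i}_+$, this is AD-APD as analyzed in \cite[(4)--(6)]{AJH}. (The algorithm box there prints $\prox_{\tau_if_i}$ and omits $\nabla f_i$; we follow the analysis.)

\emph{Local momentum.} Agent $i$ holds a buffer $\mu_{ij}\in\reals^n$, initially zero, for each $j\in\cN_i\cup\{i\}$. It uses
\begin{equation}\label{eq:local}
\begin{aligned}
q_i^y&=g_i(x_i^k)-g_i(x_i^k-\mu_{ii}),\\
q_i^\lambda&=v_{ii}\mu_{ii}+4\textstyle\sum_{j\in\cN_i}v_{ij}\mu_{ij}.
\end{aligned}
\end{equation}
After its update, it resets $\mu_{ij}$ to zero for $j\in\cN_i$. Its increment $x_i^{k+1}-x_i^k$ then overwrites $\mu_{ji}$ for all $j\in\cN_i\cup\{i\}$. The messages are the same as in AD-APD, but the update requires neither $N$ nor the identity of the last awake agent.

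The primal step linearizes $\ip{g_i,y_i^{k+1}}$, whose curvature must be controlled.
\begin{assumption}\label{as:bound}
For each $i$, either $g_i$ is affine or $\norm{y_i^k}\le B$ for all $k$ and all wake-up sequences.
\end{assumption}
This is automatic for $Y_i=\{y\ge0:\norm{y}\le B\}$, a set that contains $y_i^*$. For $Y_i=\reals^{m_i}_+$ it is used without proof in \cite[(8)]{AJH}, and it can fail.

\section{Convergence Analysis}\label{sec:conv}
Fix a deterministic test point $(\bx,\bz)\in\dom\varphi\times Z$ and an integer $K\ge1$. Let $\beta\triangleq(N-1)/N$ and
\begin{align*}
Q(\bx',\bz')&\triangleq\cL(\bx',\bz)-\cL(\bx,\bz'),\qquad Q^k\triangleq Q(\bx^k,\bz^k),\\
\Theta&\triangleq\tfrac12\norm{\bx^0-\bx}^2_{\cT+\bD}+\tfrac12\norm{\bz^0-\bz}^2_{\cB+\bC},\\
(\bar\bx^K,\bar\bz^K)&\triangleq\tfrac{1}{K+N-1}\Big(\textstyle\sum_{k=1}^{K-1}(\bx^k,\bz^k)+N(\bx^K,\bz^K)\Big).
\end{align*}
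In this notation, \cite[Theorem V.1]{AJH} asserts that AD-APD satisfies
\begin{equation}\label{eq:claim}
\mE\,Q(\bar\bx^K,\bar\bz^K)\le\tfrac{N}{K+N-1}\big(\Theta+\tfrac{\beta}{2}Q^0\big)
\end{equation}
under Assumptions \ref{as:data}--\ref{as:V}, provided that
\begin{gather}
\tau_i^{-1}\ge2(C_i+\delta_i)+L_i^f+BL_i^g,\label{eq:tau}\\
\sigma_i^{-1}\ge3C_i,\qquad\gamma_i^{-1}\ge3\delta_i.\label{eq:old}
\end{gather}
We replace this assertion by the following two theorems. In both, Assumptions \ref{as:data}--\ref{as:V} and \ref{as:bound} and the primal rule \eqref{eq:tau} are in force.

\begin{theorem}[AD-APD]\label{thm:global}
Use the momentum \eqref{eq:global}. Suppose that $V\succeq0$, $\sigma_i^{-1}\ge8NC_i$, $\gamma_i^{-1}\ge8N\delta_i$, and that $\gamma_iv_{ii}=\kappa$ does not depend on $i$. Then
\[
\mE\,Q(\bar\bx^K,\bar\bz^K)\le\tfrac{N}{K+N-1}\big(\Theta+\beta Q^0+\eta\big),
\]
where $\eta\triangleq\ip{H(\bx),\bz-\bz^0}+\norm{H(\bx)}^2_{\cB^{-1}}$ and $H\triangleq G^\circ-G/N$.
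\end{theorem}

\begin{theorem}[Local momentum]\label{thm:local}
Use the momentum \eqref{eq:local}, and suppose that
\begin{equation}\label{eq:new}
\sigma_iC_i\le2,\qquad\gamma_i\big(|v_{ii}|+8\textstyle\sum_{j\in\cN_i}|v_{ij}|\big)\le2.
\end{equation}
Then
\[
\mE\,Q(\bar\bx^K,\bar\bz^K)\le\tfrac{N}{K+N-1}\big(\Theta+\beta Q^0\big).
\]
\end{theorem}

\begin{remark}
The matrices proposed in \cite[Remark III.2]{AJH} are the Laplacians $V=\alpha(\bI_N-W)$ of mixing matrices $W$, with $\delta_i=2v_{ii}$. For these, Theorem~\ref{thm:global} applies with $\gamma_i=1/(8N\delta_i)$. Moreover $\sum_{j\in\cN_i}|v_{ij}|=v_{ii}$, so Theorem~\ref{thm:local} covers all step-sizes allowed by \eqref{eq:old}. For a general $V$, it suffices to replace $3\delta_i$ by $4\delta_i$ in \eqref{eq:old}. We do not know whether $\eta$ can be removed. We make no claim about \cite[Corollary V.1.1]{AJH}.
\end{remark}

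The proofs, in Sections \ref{sec:pf1} and \ref{sec:pf2}, share one lemma. For a sequence $\psi^k$ determined by $i_0,\dots,i_{k-1}$, define its \emph{drift}
\[
\cA\psi\triangleq N\,\mE[\psi^{k+1}-\psi^k\mid i_0,\dots,i_{k-1}].
\]
This is the sum over $i$ of the change in $\psi$ if agent $i$ wakes. We usually omit the index $k$. Let $d_i$ and $e_i=(e_i^y,e_i^\lambda)$ be the primal and dual increments that agent $i$ would make if it woke at iteration $k$. They do not depend on $i_k$. Put $\hat\bx\triangleq\bx^k+d$ and
\begin{gather*}
a\triangleq G(\bx^k)-G(\bx),\qquad a^\circ\triangleq G^\circ(\bx^k)-G^\circ(\bx),\\
\xi\triangleq\bx^k-\bx,\quad b\triangleq\bz^k-\bz,\quad\Omega\triangleq\tfrac12\norm{\xi}^2_\cT+\tfrac12\norm{b}^2_\cB,\\
X\triangleq\ip{G(\hat\bx)-G(\bx^k),b}+\ip{G^\circ(\hat\bx)-G^\circ(\bx^k),e},\\
R\triangleq X+\ip{a^\circ-a,e}-\ip{q,b+e}+\norm{d}^2_\bD+\tfrac12\norm{e}^2_\cB.
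\end{gather*}

\begin{lemma}\label{lem}
Consider \eqref{eq:alg} with any momentum, under the common hypotheses above. Suppose that $P^k$ is determined by $i_0,\dots,i_{k-1}$, and that $\cA P\le R$ and $\Omega+P\ge-c$ for all $k$, where $c$ is a constant. Then
\[
\mE\,Q(\bar\bx^K,\bar\bz^K)\le\tfrac{N}{K+N-1}\big(\Omega^0+P^0+c+\beta Q^0\big).
\]
\end{lemma}
\begin{proof}
Let $h$ be convex with $L$-Lipschitz gradient, and let $u^+=\prox_{t\rho}(u-t\nabla h(u))$. Adding the subgradient inequality for $\rho$ at $u^+$, the gradient inequality for $h$ at $u$, and the descent lemma gives the standard estimate
\begin{multline*}
(h+\rho)(u^+)-(h+\rho)(v)\le\tfrac1{2t}\big(\norm{u-v}^2-\norm{u^+-v}^2\big)\\
-\tfrac12\big(\tfrac1t-L\big)\norm{u^+-u}^2.
\end{multline*}
Apply it to the steps that agent $i$ would take. For the primal step,
\[
h=f_i+\ip{g_i(\cdot),y_i^k+e_i^y}+\ip{\cdot,(\bV\blambda^k)_i+v_{ii}e_i^\lambda}
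\]
and $L=L_i^f+BL_i^g$. For the dual steps, $h$ is linear and $\rho$ is an indicator function. Summing over $i$, and using \eqref{eq:tau} and $V=V^\top$, we get
\begin{gather*}
\varphi(\hat\bx)-\varphi(\bx)+\ip{G(\hat\bx)-G(\bx),\bz^k}+\ip{G^\circ(\hat\bx)-G^\circ(\bx),e}\\
\le-\tfrac12\cA\norm{\xi}^2_\cT-\norm{d}^2_\bD,\\
-\ip{G(\bx^k)+q,b+e}\le-\tfrac12\cA\norm{b}^2_\cB-\tfrac12\norm{e}^2_\cB.
\end{gather*}
Each term of $Q$ involves the variables of only one agent. Hence $Q+\cA Q=Q(\hat\bx,\bz^k+e)$, which equals
\[
\varphi(\hat\bx)-\varphi(\bx)+\ip{G(\hat\bx)-G(\bx),\bz}-\ip{G(\bx),b+e}.
\]
The sum of the two inequalities therefore reads $Q+\cA Q+\cA\Omega+R\le0$. Thus $Q+\cA(Q+\Omega+P)\le0$. Taking expectations and summing over $0\le k<K$ yields
\[
\sum_{k=1}^{K-1}\mE Q^k+N\mE Q^K\le(N-1)Q^0+N(\Omega^0+P^0+c).
\]
Since $Q$ is convex, Jensen's inequality finishes the proof.
\end{proof}

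\subsection{Proof of Theorem \ref{thm:global}}\label{sec:pf1}
Let $p=\bx^k-\bx^{k-1}$, $r=G(\bx^k)-G(\bx^{k-1})$, and $\theta=2N-1=N(1+\beta)$, so that $q=\theta r$. Take
\[
P=\ip{(1+\beta)r-\beta a-H(\bx),b}+\norm{p}^2_\bD.
\]
The sum of $\ip{r^{k+1},b^{k+1}}$ over the $N$ values of $i_k$ is $X$. Consequently,
\begin{align*}
\cA\ip{r,b}&=X-N\ip{r,b},&\cA b&=e,\\
\cA\ip{a,b}&=X+\ip{a,e},&\cA\norm{p}^2_\bD&=\norm{d}^2_\bD-N\norm{p}^2_\bD.
\end{align*}
As $a^\circ-a/N=H(\bx^k)-H(\bx)$, these identities give
\begin{equation}\label{eq:res}
R-\cA P=\ip{H(\bx^k)-\theta r,e}+N\norm{p}^2_\bD+\tfrac12\norm{e}^2_\cB.
\end{equation}

Put $r'=H(\bx^k)-H(\bx^{k-1})$. We claim that
\begin{equation}\label{eq:sign}
\ip{H(\bx^k)+\theta r',e}\ge0.
\end{equation}
The $y$-part of this product is $\beta\ip{g(\bx^k)+q^y,e^y}$, which is nonnegative because $\Pi_{Y_i}$ is monotone and fixes $y_i^k$. For the $\lambda$-part, let $u=\bx^k+\theta p$. Then $e_i^\lambda=\gamma_i(\bV u)_i$, so this part equals
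\[
\kappa\ip{u,\bV u}-\tfrac1N\textstyle\sum_i\gamma_i\norm{(\bV u)_i}^2.
\]
It is nonnegative, since Cauchy--Schwarz for the form $V\succeq0$ gives $\norm{(\bV u)_i}^2\le v_{ii}\ip{u,\bV u}$. This proves \eqref{eq:sign}.

Since $G+H=G^\circ+\beta G$, inequality \eqref{eq:CS} gives $\ip{r+r',e}\le2\norm{p}_\bD\norm{e}_\bC$. With \eqref{eq:res}, \eqref{eq:sign}, $\theta\le2N$, and $\cB\succeq8N\bC$, we obtain
\[
R-\cA P\ge N\big(\norm{p}_\bD-2\norm{e}_\bC\big)^2\ge0.
\]
Next, by \eqref{eq:CS}, $\cT\succeq2\bD$, and $\cB\succeq8\bC$,
\begin{align*}
\Omega+P&\ge\norm{\xi}^2_\bD+\norm{p}^2_\bD+2\norm{b}^2_\bC-(2\norm{p}_\bD+\norm{\xi}_\bD)\norm{b}_\bC\\
&\quad+\tfrac14\norm{b}^2_\cB-\ip{H(\bx),b}\ \ge\ -\norm{H(\bx)}^2_{\cB^{-1}}.
\end{align*}
At $k=0$ both $p$ and $r$ vanish, so \eqref{eq:CS} gives $\Omega^0+P^0\le\Theta+\ip{H(\bx),\bz-\bz^0}$. Now apply Lemma~\ref{lem}. \qed

\subsection{Proof of Theorem \ref{thm:local}}\label{sec:pf2}
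This time let $r=G^\circ(\bx^k)-G^\circ(\bx^k-[\mu_{ii}])$ and $U=\sum_i(C_i+|v_{ii}|)\norm{\mu_{ii}}^2$. Take
\[
P=\ip{r,b}+U+\sum_{i\sim j}\big(v_{ij}\ip{2\mu_{ij}-\xi_j,b_i^\lambda}+|v_{ij}|\norm{\mu_{ij}}^2\big).
\]
Only agent $i$ can change $r_i$, $b_i$, or $\mu_{ii}$. For neighbors $i$ and $j$, the buffer $\mu_{ij}$ becomes $d_j$ if $j$ wakes and $0$ if $i$ wakes. Hence
\begin{gather*}
\cA\ip{r,b}=\ip{G^\circ(\hat\bx)-G^\circ(\bx^k),b+e}-\ip{r,b},\\
\cA\ip{2\mu_{ij}-\xi_j,b_i^\lambda}=\ip{d_j-4\mu_{ij},b_i^\lambda}-\ip{\xi_j,e_i^\lambda},\\
\cA\norm{\mu_{ii}}^2=\norm{d_i}^2-\norm{\mu_{ii}}^2,\\
\cA\norm{\mu_{ij}}^2=\norm{d_j}^2-2\norm{\mu_{ij}}^2.
\end{gather*}
All terms containing $b$ or $\xi$ cancel in $R-\cA P$, and the total weight of $\norm{d_j}^2$ in $\cA P$ is at most $C_j+\delta_j$. Therefore
\begin{align}
R-\cA P&\ge U-\ip{r,e}+\tfrac12\norm{e}^2_\cB\nonumber\\
&\quad+\textstyle\sum_{i\sim j}\big(2|v_{ij}|\norm{\mu_{ij}}^2-4v_{ij}\ip{\mu_{ij},e_i^\lambda}\big).\label{eq:res2}
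\end{align}
The point $x_i^k-\mu_{ii}$ is an iterate of agent $i$, so it lies in $\dom\rho_i$. For any dual vector $w$, Young's inequality thus gives $|\ip{r,w}|\le U+\frac14\sum_i(C_i\norm{w_i^y}^2+|v_{ii}|\norm{w_i^\lambda}^2)$. By \eqref{eq:new},
\begin{equation}\label{eq:young}
U-|\ip{r,w}|+\tfrac12\norm{w}^2_\cB\ge2\textstyle\sum_{i\sim j}|v_{ij}|\norm{w_i^\lambda}^2.
\end{equation}
Using \eqref{eq:young} with $w=e$ in \eqref{eq:res2}, we find
\[
R-\cA P\ge2\textstyle\sum_{i\sim j}|v_{ij}|\big(\norm{\mu_{ij}}-\norm{e_i^\lambda}\big)^2\ge0.
\]
Using it with $w=b$, together with $\cT\succeq2\bD$, we find
\begin{multline*}
\Omega+P\ge\textstyle\sum_{i\sim j}|v_{ij}|\big[\norm{\xi_j}^2+\norm{\mu_{ij}}^2+2\norm{b_i^\lambda}^2\\
-(2\norm{\mu_{ij}}+\norm{\xi_j})\norm{b_i^\lambda}\big]\ge0.
\end{multline*}
At $k=0$ the buffers vanish, so $P=-\sum_{i\sim j}v_{ij}\ip{\xi_j,b_i^\lambda}\le\frac12\norm{\xi}^2_\bD+\frac12\norm{b}^2_\bC$. Thus $\Omega^0+P^0\le\Theta$, and Lemma~\ref{lem} applies with $c=0$. \qed

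\section{Counterexamples}\label{sec:ex}
Each example below satisfies the hypotheses of \cite[Theorem V.1]{AJH} and violates \eqref{eq:claim}. In all of them the method is AD-APD, $n=m_i=1$, $Y_i=\reals_+$, and $\rho_i$ is the indicator function of an interval. The origin is a saddle point of $\cL$, so any $B>0$ is admissible. In the first three examples the origin is also the test point.

\subsection{Assumption \ref{as:bound} cannot be dropped}
Let $N=1$, $V=0$, $f_1=0$, and $g_1(x)=x^2-\frac12$ on $[-1,1]$. Take any admissible step-sizes, and start at $x^0=1$ and $y^0\ge1/\tau_1$. The point $x^{k+1}$ is the projection of $(1-2\tau_1y^{k+1})x^k$ onto $[-1,1]$. By induction, $x^k=(-1)^k$ and $y^k=y^0+k\sigma_1/2$. The left side of \eqref{eq:claim} is $\bar y^K/2$, which tends to infinity, while the right side tends to zero.

The remaining examples have affine constraints, so they satisfy Assumption~\ref{as:bound}.

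\subsection{The coefficient of $Q^0$ must be doubled}
Let $N\ge2$, and take $f_i(x)=cx$ and $g_i(x)=x-2$ on $[0,1]$, with $c>0$. Let $\bx^0=\ones$, $\bz^0=0$, and $K=1$. Only one agent moves, so $Q(\bar\bx^1,\bar\bz^1)\ge(N-1)c=\beta Q^0$. The step-size rules and $\Theta$ do not depend on $c$. Letting $c\to\infty$ rules out every coefficient smaller than $\beta$.

\subsection{The rule \eqref{eq:old} fails on large networks}
The estimate \cite[(14)]{AJH} assigns probability $1/N^2$ to a repeated wake-up, whose probability is $1/N$. This example exploits such repetitions.

Let $N\ge32$ be even and $K=N^2/4$. Take $f_i(x)=-5x$ and $g_i(x)=x-1$ on $[-1,0]$, with $C_i=\delta_i=1$, $\tau_i=\frac14$, $\sigma_i=\gamma_i=\frac13$, $\bx^0=-\ones$, and $\bz^0=0$. Let $V$ be a positive multiple of the graph Laplacian, so small that Assumption~\ref{as:V} holds and $|(V\blambda^k)_i|\le1$ for all $i$, all $k\le K$, and all wake-up sequences. This is possible because the primal iterates stay in a fixed box.

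Fix $i$. Consider the event that agent $i$ first wakes at some iteration $t<N$, wakes again at $t+1$, does not wake at $t+2$, and wakes at most $N/2$ more times before iteration $K$. By Markov's inequality for the last condition, its probability is at least
\[
\big(1-(1-\tfrac1N)^N\big)\cdot\tfrac1N\cdot\big(1-\tfrac1N\big)\cdot\tfrac12\ge\tfrac1{4N}.
\]
On this event, iteration $t$ gives $(x_i,y_i)=(0,0)$, and iteration $t+1$ gives $(x_i,y_i)=(-1,(2N-2)/3)$. Each later wake-up of $i$ lowers $y_i$ by $2/3$, and it leaves $x_i=-1$ because $y_i\ge(N-2)/3\ge10$ throughout. Since $Q(\bx',\bz')\ge\sum_iy_i'$, we conclude that
\[
(K+N-1)\,\mE\,Q(\bar\bx^K,\bar\bz^K)\ge\tfrac{(K-N)(N-2)}{12}\sim\tfrac{N^3}{48}.
\]
On the other hand, $\Theta=3N$, $Q^0=5N$, and $\eta\le N/3$, so $N(\Theta+\beta Q^0+\eta)\le9N^2$. Under \eqref{eq:old}, both \eqref{eq:claim} and the bound of Theorem~\ref{thm:global} therefore fail by a factor of order $N$.

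\subsection{Small step-sizes alone do not suffice}
Finally, the condition on $\gamma_iv_{ii}$ cannot simply be deleted from Theorem~\ref{thm:global}. Let $V$ be the Laplacian of the path on $N=4$ nodes, with diagonal $V_0=\diag(1,2,2,1)$. Take $f_i=0$ and $g_i=-1$ on $[-\ell,\ell]$, and set
\begin{align*}
T_0&=\diag(\tfrac{23}7,14,6,\tfrac19),&u&=(23,14,6,-1)^\top,\\
\Gamma_0&=\diag(\tfrac19,6,14,\tfrac{23}7),&w&=(1,-6,-14,-23)^\top.
\end{align*}
One checks that $\Gamma_0Vu=w$, $T_0Vw=u$, $u^\top Vw=190$, and $u^\top V_0w=-290$. For $h>0$, choose $\diag(\tau_i)=4hT_0$, $\diag(\gamma_i)=4h\Gamma_0$, and $\sigma_i=h$. Start at $\bx^0=\by^0=0$ and $\blambda^0=w$. Then $\by^k=0$ for all $k$.

First let $\ell=\infty$. The means $\chi^k=\mE\bx^k$ and $\nu^k=\mE\blambda^k$ obey
\begin{align*}
\nu^{k+1}-\nu^k&=h\Gamma_0V(8\chi^k-7\chi^{k-1}),\\
\chi^{k+1}-\chi^k&=-hT_0\big(V\nu^k+4V_0(\nu^{k+1}-\nu^k)\big).
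\end{align*}
We show that $S_K\triangleq(K+3)V\mE\bar\bx^K$ is unbounded for every sufficiently small $h$. Suppose that it is bounded. Since $S_{K+1}-S_K=4V\chi^{K+1}-3V\chi^K$, the sequence $V\chi^k$ is bounded. Hence $\nu^k=\cO(k)$ and $\chi^k=\cO(k^2)$. For complex $\zeta=1+hs$ with $|\zeta|>1$, we may then sum the recursions against $\zeta^{-k}$ and eliminate $\nu$ to get
\begin{equation}\label{eq:gen}
M(h,s)\textstyle\sum_{k\ge0}\chi^k\zeta^{-k}=-(\zeta/h)Vw,
\end{equation}
where $M(h,s)=s^2T_0^{-1}+(8-7/\zeta)(V+4hsV_0)\Gamma_0V$.

Let $\mathrm i=\sqrt{-1}$. The real symmetric matrix $M(0,\mathrm i)=V\Gamma_0V-T_0^{-1}$ annihilates $u$. Its principal submatrix on $\{1,4\}$ is diagonal and positive, and its quadratic form is negative at $\ones$. So zero is a simple eigenvalue, and this eigenvalue continues analytically in $(h,s)$. At $(0,\mathrm i)$,
\[
u^\top(\partial_sM)u=380\,\mathrm i,\quad u^\top(\partial_hM)u=(7\cdot190-4\cdot290)\,\mathrm i.
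\]
By the implicit function theorem, $M$ is singular along a curve $s=\mathrm i-\frac{17}{38}h+\cO(h^2)$, with a left null vector tending to $u$. On this curve,
\[
|\zeta|^2=1+\tfrac2{19}h^2+\cO(h^3)>1
\]
for small $h>0$. Multiplying \eqref{eq:gen} by the null vector contradicts $u^\top Vw\ne0$. Hence $S_K$ is unbounded.

Choose $\blambda$ with $\sup_K\ip{\blambda,S_K}=\infty$. At the test point $(\bx,\by,\blambda)=(0,0,\blambda)$, we have $(K+3)\,\mE\,Q(\bar\bx^K,\bar\bz^K)=\ip{\blambda,S_K}$. For any given $K$, a large finite $\ell$ leaves the first $K$ iterations unchanged for all wake-up sequences. Since $\Theta$, $Q^0$, and $\eta$ depend on neither $K$ nor $\ell$, both \eqref{eq:claim} and the bound of Theorem~\ref{thm:global} fail for suitable $K$ and $\ell$, however small $h$ is.

\end{document}
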